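# Model-free Local Variable Selection under Pointwise Sparse Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-free variable selection usually requires the same few variables to be informative over the whole covariate space. This article requires instead that the gradient of the regression function be continuous on $[0,1]^p$ and have at most $s$ non-zero entries at each point. The entries may change from point to point, and all $p$ variables may be informative somewhere. We prove that a continuously differentiable function has this property if and only if every transformation of it is a sum of functions of at most $s$ variables. This rigidity removes the curse of dimensionality. Suppose that $s$ is fixed, $\log(np)\le n$, the function is bounded and $\beta$-Hölder along each coordinate with $\beta>1$, the noise is sub-exponential, and the unknown conditional density of each covariate given the others is bounded above and below. A polynomial-time algorithm then selects the locally informative variables, at all points simultaneously, with gradient threshold of order $\{\log(np)/n\}^{(\beta-1)/(2\beta+s)}$. This threshold is optimal even for functions of only $s$ variables. The minimax squared $L_2$ risk is of order $n^{-2\beta/(2\beta+s)}+(\log p/n)^{2\beta/(2\beta+s-1)}$. The rigidity is stable for Hölder gradients that are approximately sparse, and it fails for Lipschitz functions whose gradients are sparse almost everywhere.

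**Keywords:** high-dimensional data, interaction models, learning gradients, local variable selection, minimax rate

## 1. Introduction

In high-dimensional regression, the variables that matter for one subject need not matter for another. Each subject may respond to only a few variables, while the population as a whole responds to very many. It is then natural to ask which variables are informative at each point, and whether this can be learned without a working model.

Most of the literature concerns a common set of informative variables. Building on the gradient learning of Mukherjee and Zhou (2006), Yang, Lv and Wang (2016) select the variables whose gradient functions are non-zero. They prove selection consistency for fixed $p$ without an interaction model such as that of Lin and Zhang (2006), and leave diverging dimension open. Related kernel methods are studied by Rosasco et al. (2013) and He et al. (2021). For functions of $s$ variables, Comminges and Dalalyan (2012) give tight conditions for selection, and Yang and Tokdar (2015) obtain the minimax risk $n^{-2\beta/(2\beta+s)}+s\log(p/s)/n$.

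Less is known when the informative variables vary, although instance-wise selection is widely practiced (Chen et al., 2018). The dimension-reduced rates of Lafferty and Wasserman (2008) and Bertin and Lecué (2008) concern a function of few variables near a given point, with $p$ at most of order $\log n$. Miller and Hall (2010) allow the selected set to vary within local polynomial regression. Ausset et al. (2021) assume a sparse gradient at one point and obtain the rate $n^{-1/(4+p)}$, whose exponent involves the ambient dimension. Kohler et al. (2022) obtain the $s$-dimensional rate, up to logarithms, for fixed $p$. They assume a partition into polytopes with thin transition zones, and their bound grows with the number of pieces.

This article assumes that the gradient is continuous and has at most $s$ non-zero entries at every point. No partition or interaction order is specified. Our first result is that this infinitesimal condition forces a global structure. The function is exactly an interaction model of order $s$, and at each point its non-zero components involve at most $s2^s$ variables, whatever the value of $p$. The closest result we know is due to Lachapelle et al. (2023), who show that a $C^2$ function whose derivative involves one block of variables at each point is additive. Our theorem covers every $s$, needs only $C^1$ regularity, and has a converse.

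The second result is an algorithm that exploits this structure under an unknown dependent design with conditional densities bounded above and below. For fixed $s$, it runs in polynomial time and selects variables at every point with the minimax threshold. Under a bounded Hessian, the threshold is of order $\{\log(np)/n\}^{1/(4+s)}$, which tends to zero whenever $\log p=o(n)$. Thus a varying active set costs only a constant factor in selection. In $L_2$ estimation it has a cost, which we determine up to constants. We also prove a dimension-free stability theorem for approximately sparse Hölder gradients.

Two counting arguments are adapted from Boolean complexity: the junta bound of Nisan and Szegedy (1994), and the hitting-set argument of Nisan and Smolensky (see Buhrman and de Wolf, 2002). The algorithm uses stages with shrinking $\ell_1$ constraints, as in Agarwal et al. (2012), and a matching loss, as in Auer et al. (1996).

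Section 2 presents the framework and the algorithm. Section 3 states the theorems, and Section 4 gives examples that show their scope. Section 5 is a summary, and the Appendix contains the proofs.

## 2. Model-free local variable selection

### 2.1 Preambles

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$, where $X\in\mathcal X=[0,1]^p$ and
$$Y=f^*(X)+\epsilon,\qquad E(\epsilon\mid X)=0.$$
The local active set is $\mathcal A^*(x)=\{l:\partial_lf^*(x)\ne0\}$. A function $f$ is called *pointwise $s$-sparse* if $f\in C^1(\mathcal X)$ and $\nabla f(x)$ has at most $s$ non-zero entries for every $x$. Throughout, $1\le s\le p$ and $m=s2^s$.

Given an anchor $a\in\mathcal X$, every function has the anchored decomposition (Kuo et al., 2010)
$$f=\sum_{S\subseteq\{1,\ldots,p\}}f_S,\qquad f_S(x)=\sum_{U\subseteq S}(-1)^{|S\setminus U|}f(x_U,a_{U^c}). \tag{1}$$
It is the unique decomposition in which $f_S$ depends only on $x_S$ and vanishes when $x_l=a_l$ for some $l\in S$. We say that $f$ has *order at most $s$* if it is a sum of functions of at most $s$ variables. Equivalently, its mixed differences in any $s+1$ distinct variables vanish, or $f_S\equiv0$ for all $|S|>s$.

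A *partial point* is a pair $\alpha=(S,v)$ with $|S|\le s$ and $v\in[0,1]^S$. We write $|\alpha|=|S|$, and $\gamma\succeq\alpha$ if $\gamma$ extends $\alpha$. In that case $\gamma\setminus\alpha$ denotes the added part. A family of partial points is *thin* if, for every $x\in\mathcal X$, the members that agree with $x$ involve at most $m$ coordinates in total. A function is *thin* at the anchor $a$ if it has order at most $s$ and the family $\{(S,v):f_S(v)\ne0\}$ is thin. Theorem 1 will show that pointwise $s$-sparse functions are thin.

### 2.2 Coefficient-based formulation

Let $\beta\ge1$ be the smoothness and $r=\lceil\beta\rceil$. Partition $[0,1]$ into $N$ cells of length $h=1/N$. The grid $\mathcal G=\{(i-1/2)/(rN):1\le i\le rN\}$ has $r$ nodes in each cell. For $v\in\mathcal G$, let $\ell_v$ be the Lagrange polynomial of $v$ on its cell, extended by zero. Then $\sum_v\ell_v=1$.

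An *index* is a partial point with values in $\mathcal G$. Define
$$\phi_{(S,v)}(x)=\prod_{l\in S}\ell_{v_l}(x_l),\qquad F_\theta=\sum_\alpha\theta_\alpha\phi_\alpha .$$
Derivatives of these functions are taken within cells.

We use the anchor $a=(v_0,\ldots,v_0)$, where $v_0$ is the smallest node. An index is *proper* if it does not use $v_0$. A vector $\theta$ is *thin* if its support is a thin family of proper indices. Shrinking the support preserves thinness. A thin function $f$ gives a thin vector $\theta(f)$ with entries $f_S(v)$, and $F_{\theta(f)}$ is the tensor-product interpolant of $f$. Our target is $\theta(f^*)$.

### 2.3 Computing algorithm

Let $\Pi_l$ denote integration over $x_l\in[0,1]$, and put $\Pi_T=\prod_{l\in T}\Pi_l$. For $|T|\le s$, a *$T$-slab* $B\subseteq\mathcal X$ is obtained by confining each $x_l$, $l\in T$, to one cell. Let $\Gamma_B$ consist of the indices $(S,v)$ with $S\supseteq T$ and $v_T$ in those cells, and set
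$$\mathcal U_B=\Big\{\sum_{\gamma\in\Gamma_B}w_\gamma\phi_\gamma:\ \sum_{\gamma\in\Gamma_B}h^{|\gamma|-|T|}|w_\gamma|\le1\Big\}.$$
For a proper index $\alpha=(T,v)$, put
$$D_\alpha F(x)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}F(v_U,a_{T\setminus U},x_{T^c}).$$
Let $\rho(t)=t^2/2$ for $|t|\le1$ and $\rho(t)=|t|-1/2$ otherwise.

The inputs are $N$, a bound $L$ on $|f^*|$, a bound $\mu$ on the approximation error, and constants $M,K\ge1$. Set
$$\Lambda=\log(np),\quad R_0=2^sL,\quad R_*=K\mu+K^2\sqrt{N^s\Lambda/n},\quad \lambda_d=K^{-(d+1)/(2s+4)}.$$
Start from $\tilde\theta=0$ and $R=R_0$, and repeat the following round while $R\ge R_*$.

1. Take $2s+2$ unused folds of the sample, each of size $n_R=\lceil K^2N^s\Lambda/R^2\rceil$. Compute $Z_i=\{Y_i-F_{\tilde\theta}(X_i)\}/(MR)$.

2. For $d=0,\ldots,s$, use a new fold. For each $T$ with $|T|=d$, form the offset $o_T=\sum_{U\subsetneq T}\Pi_{T\setminus U}\hat u_U$. For each $T$-slab $B$, let $\hat u_B$ minimize
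$$\frac{1}{n_Rh^{d}}\sum_i\Big[\rho\{o_T(X_i)+u(X_i)\}-\rho\{o_T(X_i)\}-Z_iu(X_i)\Big] \tag{2}$$
over $u\in\mathcal U_B$, to within $1/K$. Put $\hat u_T=\sum_B\hat u_B$.

3. For $d=s,\ldots,0$, use a new fold. For each proper $\alpha=(T,v)$ with $|T|=d$, compute the median over the fold of
$$W_\alpha(X_i)=D_\alpha\hat u_T(X_i)-\sum_{\gamma\succ\alpha}\hat\vartheta_\gamma\phi_{\gamma\setminus\alpha}(X_i).$$
Let $\hat\vartheta_\alpha$ be this median if its absolute value exceeds $\lambda_d$, and zero otherwise. Improper indices receive zero.

4. Replace $\tilde\theta$ by $\tilde\theta+MR\hat\vartheta$, and then $R$ by $R/2$.

With $\hat\theta$ the final vector and $\kappa$ a threshold, the outputs are
$$\hat f=F_{\hat\theta},\qquad \widehat{\mathcal A}(x)=\{l:|\partial_l\hat f(x)|>\kappa\}.$$

Each problem (2) minimizes a smooth convex function over a weighted $\ell_1$ ball of dimension at most $(1+prN)^s$. For $N\le n$, the algorithm therefore takes $(np)^{O(s)}$ arithmetic operations. It does not estimate the design density.

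## 3. Asymptotic theory

This section gives finite-sample bounds, so $p$ may diverge with $n$. We take $n\ge3$ and $\Lambda\le n$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $(s,\beta,L,b,\sigma)$ in the following assumptions.

**Assumption A1.** We have $|f^*|\le L$. On every axis-parallel segment, $f^*$ has a derivative of order $r-1$ that is Hölder continuous with exponent $\beta-r+1$ and constant $L$.

**Assumption A2.** Each coordinate of $X$ has a conditional density, given the other coordinates, with values in $[1/b,b]$.

**Assumption A3.** The noise satisfies $E\{\exp(|\epsilon|/\sigma)\mid X\}\le2$.

**Assumption A4.** The function $f^*$ is pointwise $s$-sparse.

A bounded function with bounded Hessian satisfies A1 with $\beta=2$. Assumption A2 requires no smoothness of the density. It holds uniformly in $p$ for Markov chains whose initial and transition densities are bounded above and below. It also holds for arbitrary mixtures of product densities with factors in $[1/b,b]$, so all pairs of covariates may be correlated. Assumption A3 allows heteroscedasticity. We write $\mathcal F$ for the class defined by A1 and A4.

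**Theorem 1** *Let $f\in C^1(\mathcal X)$. Then $f$ is pointwise $s$-sparse if and only if $\psi\circ f$ has order at most $s$ for every function $\psi:\mathbb R\to\mathbb R$. In that case $f$ is thin at every anchor.*

Theorem 1 is deterministic and needs no modulus of continuity for the gradient. It justifies the expansion in Section 2.2 without any assumed interaction model. For the next two results, put
$$\tau_n=\{\log(np)/n\}^{1/(2\beta+s)}.$$

**Theorem 2** *Suppose that A1–A4 hold. There are constants $M,K,C_0,C$ with the following property. Run the algorithm with $N=\lceil1/\tau_n\rceil$, $\mu=C_0h^\beta$ and $\kappa=C\tau_n^{\beta-1}$. With probability at least $1-1/(np)$,*
$$\|\hat f-f^*\|_\infty\le C\tau_n^\beta,\qquad \sup_{x}\|\nabla\hat f(x)-\nabla f^*(x)\|_1\le C\tau_n^{\beta-1}, \tag{3}$$
*and*
$$\{l:|\partial_lf^*(x)|>2\kappa\}\subseteq\widehat{\mathcal A}(x)\subseteq\mathcal A^*(x)\quad\text{for all }x\in\mathcal X. \tag{4}$$

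On this event there is no false inclusion anywhere. Selection is exact at every point whose non-zero partial derivatives exceed $2\kappa$ in absolute value. Moreover, $\bigcup_x\widehat{\mathcal A}(x)$ is the set of globally informative variables if each of them satisfies $\|\partial_lf^*\|_\infty>2\kappa$. For $\beta>1$, the threshold tends to zero when $\log p=o(n)$.

**Theorem 3** *Let $\beta>1$, let $X$ be uniform, and let $\epsilon\sim N(0,\sigma^2/4)$ be independent of $X$. There is $c>0$ such that every selector fails (4) with $\kappa=c\tau_n^{\beta-1}$, with probability at least $1/2$, for some $f^*\in\mathcal F$ that depends on only $s$ variables. The same conclusion holds for each bound in (3), with $C$ replaced by $c$, for every estimator of $f^*$ or of its gradient.*

This design and noise satisfy A2 and A3, so all the rates in Theorem 2 are optimal. We next consider the $L_2$ norm $\|\cdot\|_X$ under the law of $X$. Put
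$$\delta_n=\max\big\{n^{-1/(2\beta+s)},\ (\log p/n)^{1/(2\beta+s-1)}\big\}.$$

**Theorem 4** *With the supremum taken over all distributions satisfying A1–A4,*
$$\inf_{\check f}\sup E\|\check f-f^*\|_X^2\asymp\delta_n^{2\beta},$$
*and the upper bound holds without A2. If $\beta>1$, then also*
$$\inf_{\check g}\sup E\sum_{l=1}^p\|\check g_l-\partial_lf^*\|_X^2\asymp\delta_n^{2\beta-2}.$$

The exponent $s-1$ arises because $s-1$ variables can divide the space into cells, each of which uses a last variable of its own. The risk is of the same order as for $s$ known variables exactly when $\log p\lesssim n^{1/(2\beta+s)}$.

The last theorem allows the remaining partial derivatives to be small instead of zero.

**Theorem 5** *Let $0<\nu\le1$ and $0<\eta\le1$. Suppose that $f\in C^1(\mathcal X)$ satisfies*
$$|f(x)|\le L,\qquad\|\nabla f(x)\|_1\le L,\qquad\|\nabla f(x)-\nabla f(x')\|_1\le L\|x-x'\|_\infty^\nu$$
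*for all $x,x'$. Suppose also that, at every $x$, the $p-s$ smallest values of $|\partial_lf(x)|$ sum to at most $\eta$. Then for every anchor there is a thin function $f^\circ$ with*
$$\|f-f^\circ\|_\infty\le C_1\eta^{c_1},$$
*where $C_1,c_1>0$ depend only on $(s,\nu,L)$.*

*If $f^*=f$ and A1–A3 hold, then the algorithm with $N=\lceil1/\tau_n\rceil$ and $\mu=C_0(h^\beta+C_1\eta^{c_1})$ gives $\|\hat f-f^*\|_\infty\le C(\tau_n^\beta+C_1\eta^{c_1})$ with probability at least $1-1/(np)$.*

## 4. Examples

**Example 1:** Let $\chi_2,\ldots,\chi_p$ be smooth bumps on non-overlapping intervals, and let $q_2,\ldots,q_p$ be smooth. The function $\sum_{l\ge2}\chi_l(x_1)q_l(x_l)$ is pointwise 2-sparse and may depend on every variable. Iterating the construction gives smooth decision trees of depth $s$ with arbitrary branching. The constants in Section 3 do not depend on the number of leaves.

**Example 2:** Each non-trivial partial derivative of a real-analytic function is non-zero on a dense open set. An analytic pointwise $s$-sparse function therefore depends on at most $s$ variables. In particular, a Gaussian reproducing kernel Hilbert space contains only globally sparse examples, which motivates the local basis of Section 2.2.

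**Example 3:** Sparsity almost everywhere is not enough. The Lipschitz function $\max_lx_l$ has a 1-sparse gradient almost everywhere, but its $p$-fold mixed difference over $\mathcal X$ is non-zero.

The rates change as well. Consider $\zeta\sum_z\omega_z(h/2-\|x-z\|_\infty)_+$, where $z$ ranges over the $N^p$ cell centers, $\omega_z=\pm1$ and $\zeta$ is small. These functions satisfy A1 with $\beta=1$ and have 1-sparse gradients almost everywhere. Fix $p$ and take $N=\lceil100n^{1/(2+p)}\rceil$. In the setting of Theorem 3, at least $e^{N^p/8}$ of them have pairwise squared $L_2$ distance of order $\zeta^2h^2$, and their Kullback–Leibler divergences from the zero function are $O(\zeta^2nh^2)$. Fano's inequality (13) gives the lower bound $c_pn^{-2/(2+p)}$. By Theorem 4, the rate becomes $n^{-2/3}$ once the gradient is required to be continuous.

## 5. Summary

This article shows that a continuous gradient on a cube cannot be sparse at every point unless the function has a sparse interaction structure. For fixed $s$ and under A1–A4, this yields optimal local variable selection in polynomial time, together with minimax rates for the function and its gradient that depend on $p$ only through $\log p$.

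The results have several limitations. The constants grow rapidly with $s$, the algorithm uses the parameters in A1–A4, and no numerical performance is claimed. The estimator used for Theorem 4 is not claimed to run in polynomial time, although Theorem 2 comes within a logarithmic factor of its rates when $p$ is polynomial in $n$. The best exponent in Theorem 5 remains open.

## Appendix A. Technical proofs

Call a vertex of a box $\Omega\subset\mathbb R^k$ even or odd according to the number of its coordinates that are lower endpoints. Let $\Delta_\Omega F$ be the sum of $F$ over the even vertices minus its sum over the odd vertices. This mixed difference is additive under grid subdivisions of $\Omega$.

A *pairing* is a bijection $\pi$ from the even to the odd vertices. We call $F$ *balanced* on $\Omega$ if $F(w)=F(\pi w)$ for some pairing and all even $w$. This implies $\Delta_\Omega(\psi\circ F)=0$ for all $\psi$. Conversely, if that identity holds for all polynomials $\psi$, then $F$ is balanced, because polynomials interpolate any function on the finite set of vertex values.

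**Lemma 6** *If $F\in C^1(\Omega)$ and $\prod_{j=1}^k\partial_jF\equiv0$, then $F$ is balanced on $\Omega$.*

**Proof of Lemma 6:** We use induction on $k$. For $k=1$, the function is constant. For $k\ge2$, the hypothesis passes to $\psi\circ F$ for every polynomial $\psi$, so it suffices to prove $\Delta_\Omega F=0$. Write $\Omega=[t_0,t_1]\times\Omega'$ and $u=\partial_1F$. Then
$$\Delta_\Omega F=\int_{t_0}^{t_1}\Delta_{\Omega'}u(t,\cdot)\,dt. \tag{5}$$
Fix an interior $t$ and $\lambda>0$, and let $\psi_\lambda(v)=\operatorname{sign}(v)(|v|-\lambda)_+$. Subdivide $\Omega'$ into boxes $\Omega''$ on which $u(t,\cdot)$ oscillates by less than $\lambda$. We claim that
$$\Delta_{\Omega''}\psi_\lambda\{u(t,\cdot)\}=0\quad\text{for every }\Omega''. \tag{6}$$

This is clear if $|u(t,\cdot)|\le\lambda$ on $\Omega''$. Otherwise $u(t,\cdot)$ has no zero on $\Omega''$. By compactness, neither does $u(t',\cdot)$ for $t'$ near $t$. For these $t'$, the product of the other $k-1$ partial derivatives vanishes on $\{t'\}\times\Omega''$. By induction, $F(t',\cdot)$ is balanced on $\Omega''$.

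There are finitely many pairings, so a single pairing $\pi$ serves along a sequence $t'\to t$ with $t'\ne t$. Taking limits gives $F(t,w)=F(t,\pi w)$. Taking difference quotients then gives $u(t,w)=u(t,\pi w)$. This proves (6).

Summing (6) and using $|\psi_\lambda(v)-v|\le\lambda$, we get $|\Delta_{\Omega'}u(t,\cdot)|\le2^{k-1}\lambda$. Let $\lambda\to0$ and apply (5). ■

The next lemma is the Nisan–Szegedy argument applied to all level sets together.

**Lemma 7** *Let $G$ be a function on $\{0,1\}^k$ such that every indicator $G_v=1\{G=v\}$ has degree at most $s$. Then $G$ depends on at most $m$ coordinates.*

**Proof of Lemma 7:** Let $Z$ be uniform on the cube, and let $Z^l$ be $Z$ with coordinate $l$ flipped. By Parseval's identity for the Walsh expansion,
$$\sum_lP\{G(Z)\ne G(Z^l)\}=\frac12\sum_{v,l}E\{G_v(Z)-G_v(Z^l)\}^2=2\sum_{v,S}|S|\widehat G_v(S)^2\le2s,$$
since $\sum_vEG_v^2=1$. If $G$ depends on coordinate $l$, then some $G_v|_{z_l=1}-G_v|_{z_l=0}$ is a non-zero multilinear polynomial of degree at most $s-1$. It remains non-zero whenever the variables outside one highest-degree monomial are fixed. Hence it is non-zero with probability at least $2^{1-s}$. There are thus at most $s2^s$ such coordinates. ■

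**Proof of Theorem 1:** Suppose that $f$ is pointwise $s$-sparse. Lemma 6 applies to every box in $s+1$ coordinates, with the others fixed. All $(s+1)$-fold mixed differences of $\psi\circ f$ therefore vanish.

Conversely, suppose that $s+1$ partial derivatives are non-zero at some point. On a small box in those coordinates, $f$ is strictly monotone in each of them, so its largest vertex value is attained once. Taking $\psi$ to be the indicator of this value gives a non-zero mixed difference.

For the last assertion, fix $a$ and $x$, and define
$$G(z)=f\big((a_l+z_l(x_l-a_l))_{l\le p}\big),\qquad z\in\{0,1\}^p. \tag{7}$$
By the first part and Lemma 7, $G$ depends only on a set $V$ of at most $m$ coordinates. By (1), $f_S(x)=0$ unless $S\subseteq V$. ■

**Lemma 8** *Let $\mathcal P$ be a thin family. For every partial point $\alpha=(T,v)$, there is $H(\alpha)\subseteq T^c$ with $|H(\alpha)|\le m$ that meets $S\setminus T$ for every member $(S,w)\succ\alpha$ of $\mathcal P$. Consequently, if each coordinate is allowed at most $q$ values, then at most $(mq)^d$ members of $\mathcal P$ extend $\alpha$ by $d$ coordinates with allowed values.*

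**Proof of Lemma 8:** Choose a maximal collection of members $(S,w)\succ\alpha$ whose sets $S\setminus T$ are disjoint, and let $H(\alpha)$ be the union of these sets. The chosen members agree with a common point, so $|H(\alpha)|\le m$. Maximality gives the intersection property. Any member extending $\alpha$ is therefore reached by repeatedly adding a coordinate from $H$ of the current partial point, together with a value. There are at most $mq$ choices at each step. ■

Note that $|\ell_v|\le C$ and $|\ell_v'|\le C/h$. We apply Lemma 8 first with the $r$ nodes in the cell of each $x_l$, and then with all $rN$ nodes. For every thin $\theta$ and every index $\alpha$, this gives
$$\|F_\theta\|_\infty+h\sup_x\|\nabla F_\theta(x)\|_1\le C\|\theta\|_\infty,\qquad \sum_{\gamma\succeq\alpha}h^{|\gamma|-|\alpha|}|\theta_\gamma|\le C\|\theta\|_\infty. \tag{8}$$

**Lemma 9** *If $f$ satisfies A1 and $f^\circ$ is thin, then $\|f-F_{\theta(f^\circ)}\|_\infty\le C_0(h^\beta+\|f-f^\circ\|_\infty)$. If $f\in\mathcal F$, then $\sup_x\|\nabla f(x)-\nabla F_{\theta(f)}(x)\|_1\le Ch^{\beta-1}$.*

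**Proof of Lemma 9:** Let $I_l$ be interpolation in coordinate $l$, and $I_V=\prod_{l\in V}I_l$. In the supremum norm, $\|I_l\|\le C$ and $\|\partial_lI_l\|\le C/h$. Taylor's formula gives $\|I_lf-f\|_\infty\le Ch^\beta$, and also $\|\partial_l(I_lf-f)\|_\infty\le Ch^{\beta-1}$ when $f\in\mathcal F$.

Fix $x$. In coordinate $l$, allow the value $x_l$ and the $r$ nodes in its cell. By Lemma 8, $f^\circ$ depends on this product set only through a set $V$ of at most $C$ coordinates. Since $\sum_v\ell_v=1$, we have $F_{\theta(f^\circ)}(x)=I_Vf^\circ(x)$. Telescoping gives $\|I_Vf-f\|_\infty\le Ch^\beta$, and the first bound follows from $\|I_V\|\le C$.

For the second bound, take $f^\circ=f$ and add to $V$ the at most $s$ coordinates with $\partial_lf(x)\ne0$. Both gradients vanish at $x$ outside $V$, since $\sum_v\ell'_v=0$. For $l\in V$, we have $\partial_lF_{\theta(f)}(x)=\partial_lI_Vf(x)$. It remains to differentiate $I_Vf-f=I_l(I_{V\setminus\{l\}}f-f)+(I_lf-f)$. ■

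**Proposition 10** *Suppose that A2 and A3 hold and $N\le n$. Let $\theta^*$ be thin, with $\|\theta^*\|_\infty\le R_0$ and $\|f^*-F_{\theta^*}\|_\infty\le\mu$. For suitable constants $M$ and $K$, the algorithm uses at most $n$ observations. With probability at least $1-1/(np)$, it returns $\hat\theta$ with $\operatorname{supp}\hat\theta\subseteq\operatorname{supp}\theta^*$ and $\|\hat\theta-\theta^*\|_\infty\le R_*$.*

**Proof of Proposition 10:** The constants $C$ in this proof do not depend on $K$. Take $K\ge R_0$, so that $n_R\ge N^s\Lambda$. The fold sizes grow geometrically, and their total is at most $CK^2N^s\Lambda/R_*^2\le Cn/K^2$. This is at most $n$ for large $K$.

We show that each round preserves the properties
$$\operatorname{supp}\tilde\theta\subseteq\operatorname{supp}\theta^*,\qquad\|\tilde\theta-\theta^*\|_\infty\le R,$$
which hold initially. There are at most $n$ rounds, and at most $e^{C\Lambda}$ slabs and indices. Each probability bound below is conditional on the earlier folds. It fails with probability at most $e^{-C'\Lambda}$, where $C'$ is fixed large enough for a union bound.

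*Feasibility.* The vector $\vartheta=(\theta^*-\tilde\theta)/(MR)$ is thin, with $\|\vartheta\|_\infty\le1/M$. Put $g=F_\vartheta$ and $u_T=\prod_{l\in T}(\mathrm{Id}-\Pi_l)g$. Expanding $\prod_{l\in T}\{\Pi_l+(\mathrm{Id}-\Pi_l)\}$ gives
$$g=u_T+\sum_{U\subsetneq T}\Pi_{T\setminus U}u_U. \tag{9}$$
Only indices whose coordinates include $T$ contribute to $u_T$. In each of them, the factor $\ell_v$ of a coordinate in $T$ is replaced by
$$\ell_v-\bar\ell_v=\sum_{v'\in\mathcal G}(1\{v=v'\}-\bar\ell_v)\ell_{v'},\qquad \bar\ell_v=\int_0^1\ell_v .$$
On a $T$-slab, only $r$ values of $v'$ contribute in each such coordinate, and $\sum_v|1\{v=v'\}-\bar\ell_v|\le C$ for each of them. By the second bound in (8), $1_Bu_T$ has an expansion over $\Gamma_B$ with weighted $\ell_1$ norm at most $C/M$. Fix $M$ so large that $1_Bu_T\in\mathcal U_B$ for every slab, and $\|g\|_\infty\le1/2$.

*Sample error.* Fix a $T$-slab $B$, and write $E_BF=h^{-|T|}E\{1_B(X)F(X)\}$. Applying A2 one coordinate at a time gives, for $F\ge0$ and any set $U$,
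$$b^{-|U|}E\,\Pi_UF(X)\le EF(X)\le b^{|U|}E\,\Pi_UF(X). \tag{10}$$
Define $\mathcal L(u)=E_B\{\rho(o_T+u)-g\cdot(o_T+u)+g^2/2\}$. We claim that (2) is within $C/K$ of $\mathcal L(u)-\mathcal L(0)$, uniformly over $\mathcal U_B$.

Put $\bar\phi_\gamma=h^{-|\gamma|}\phi_\gamma$. Then $|\bar\phi_\gamma|\le CN^s$, and $E|\bar\phi_\gamma|\le C$ by (10). Every $h^{-|T|}u$ with $u\in\mathcal U_B$ vanishes outside $B$ and lies in the absolute convex hull of these functions. Also, $|E(Z\mid X)-g(X)|\le\mu/R\le1/K$ and $|Z|\le(2R_0+|\epsilon|)/R$. Bernstein's inequality and a union bound therefore show that the error in the linear part of (2) is at most
$$\max_\gamma\Big|\frac1{n_R}\sum_iZ_i\bar\phi_\gamma(X_i)-E(g\bar\phi_\gamma)\Big|\le\frac CK+\frac CR\Big(\sqrt{\frac{N^s\Lambda}{n_R}}+\frac{N^s\Lambda}{n_R}\Big)\le\frac CK .$$

Let $\Xi$ be the uniform error in the remaining part. We use the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). For independent random signs $e_i$, 1-Lipschitz maps $\chi_i$ with $\chi_i(0)=0$, a convex increasing $\Psi$, and $t$ ranging over a bounded set, it states that
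$$E\Psi\Big(\tfrac12\sup_t\Big|\sum_ie_i\chi_i(t_i)\Big|\Big)\le E\Psi\Big(\sup_t\Big|\sum_ie_it_i\Big|\Big).$$
Since $\rho$ is 1-Lipschitz, symmetrization and contraction give, for $0\le t\le n_R/N^s$,
$$Ee^{t\Xi}\le E\exp\Big(4t\max_\gamma\Big|\frac1{n_R}\sum_ie_i\bar\phi_\gamma(X_i)\Big|\Big)\le\exp\Big(C\Lambda+\frac{Ct^2N^s}{n_R}\Big).$$
Taking $t=(n_R\Lambda/N^s)^{1/2}$ yields $\Xi\le C(N^s\Lambda/n_R)^{1/2}\le C/K$ with the required probability. This proves the claim. In particular, $\mathcal L(\hat u_B)\le\mathcal L(1_Bu_T)+C/K$.

*Error on each slab.* For $|y|\le1/2$ and $w\ne0$, the ratio $\{\rho'(y+w)-y\}/\rho'(w)$ lies in $[1/2,3/2]$. Integration gives
$$\tfrac12E_B\rho(o_T+u-g)\le\mathcal L(u)\le\tfrac32E_B\rho(o_T+u-g).$$
By (9), $o_T+u_T-g=\sum_{U\subsetneq T}\Pi_{T\setminus U}(\hat u_U-u_U)$. Write $\hat u_T-u_T$ as the difference of $o_T+\hat u_T-g$ and $o_T+u_T-g$. Since $\rho(\sum_{j\le k}t_j)\le k\sum_j\rho(t_j)$, we obtain
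$$E_B\rho(\hat u_T-u_T)\le\frac CK+C\sum_{U\subsetneq T}E_B\rho\{\Pi_{T\setminus U}(\hat u_U-u_U)\}.$$

Let $B'$ be the $U$-slab containing $B$, so that $\Pi_{T\setminus U}1_B=h^{|T\setminus U|}1_{B'}$. Jensen's inequality and two uses of (10) give, for any bounded function $w$,
$$E_B\rho(\Pi_{T\setminus U}w)\le E_B\Pi_{T\setminus U}\rho(w)\le CE_{B'}\Pi_{T\setminus U}\rho(w)\le CE_{B'}\rho(w).$$
Induction on $|T|$ now shows that $E_B\rho(\hat u_T-u_T)\le C/K$ for every slab. Because $|t|\le\sqrt{2\rho(t)}+2\rho(t)$ and $E_B1\le C$, it follows that
$$E_B|\hat u_T-u_T|\le CK^{-1/2}. \tag{11}$$

*Error in each coefficient.* Let $\alpha=(T,v)$ be proper. The operator $D_\alpha$ annihilates any function that is constant in some coordinate of $T$. Since $\vartheta$ is supported on proper indices,
$$D_\alpha u_T=D_\alpha g=\vartheta_\alpha+\sum_{\gamma\succ\alpha}\vartheta_\gamma\phi_{\gamma\setminus\alpha}. \tag{12}$$
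On a $T$-slab $B$, the function $\hat u_T-u_T$ is a polynomial of bounded degree in $x_T$. By equivalence of norms, its absolute value when $x_T$ is a node of $B$ is at most $Ch^{-|T|}\Pi_T(1_B|\hat u_T-u_T|)$. Thus (10) and (11) give $E|D_\alpha(\hat u_T-u_T)(X)|\le CK^{-1/2}$.

We prove by downward induction on $d=|\alpha|$ that $|\hat\vartheta_\alpha-\vartheta_\alpha|\le2\lambda_d$, and that $\hat\vartheta_\alpha=0$ whenever $\vartheta_\alpha=0$. By the induction hypothesis, the errors at orders above $d$ form a thin vector with entries at most $2\lambda_{d+1}$. We also have $E|\phi_{\gamma\setminus\alpha}(X)|\le Ch^{|\gamma|-d}$ and $K^{-1/2}\le\lambda_{d+1}$. Hence (8) and (12) give, for large $K$,
$$E|W_\alpha(X)-\vartheta_\alpha|\le C\lambda_{d+1}\le\lambda_d/4.$$
By the inequalities of Markov and Hoeffding, the median is within $\lambda_d$ of $\vartheta_\alpha$, except with probability $e^{-n_R/8}\le e^{-C'\Lambda}$. Thresholding completes the induction.

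The update therefore keeps the support inside that of $\theta^*$. Its error is at most $2\lambda_0MR\le R/2$ for large $K$. The algorithm stops with $R<R_*$, which proves the proposition. ■

**Proof of Theorem 2:** By Theorem 1, $\theta^*=\theta(f^*)$ is thin, and (1) gives $\|\theta^*\|_\infty\le R_0$. By Lemma 9, Proposition 10 applies with $R_*\le C\tau_n^\beta$. On its event, $\hat\theta-\theta^*$ is thin. Now (8) and Lemma 9 give (3), and (4) follows from (3). ■

For the lower bounds, we use Fano's inequality in the following form (see Tsybakov, 2009, Chapter 2). For laws $P_0,\ldots,P_J$ and disjoint events $\mathcal E_1,\ldots,\mathcal E_J$,
$$\min_{1\le j\le J}P_j(\mathcal E_j)\le\frac{\max_j\mathrm{KL}(P_j,P_0)+\log2}{\log J}. \tag{13}$$
The right side is at most $1/2$ if $J\ge16$ and all the divergences are at most $(\log J)/4$. We use the design and noise of Theorem 3, and let $P_0$ correspond to $f^*=0$. The divergence for a function $f$ is then $2n\|f\|_X^2/\sigma^2$.

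Fix a non-zero smooth $\varphi$ with compact support in $(0,1)$ and $\int\varphi=0$. Put $\varphi_k(t)=\varphi(Nt-k)$ for $0\le k<N$. Below, $\zeta>0$ is a small constant.

**Proof of Theorem 3:** Take $N=\lceil100/\tau_n\rceil$ and $\lfloor p/s\rfloor$ disjoint sets $S$ of size $s$. The functions $\zeta h^\beta\prod_{l\in S}\varphi_{k_l}(x_l)$ belong to $\mathcal F$. Their number $J=\lfloor p/s\rfloor N^s$ satisfies
$$J\ge100,\qquad\log J\ge c\{\log p+\log(n/\Lambda)\}\ge c\Lambda/2.$$
Their divergences are at most $C\zeta^2nh^{2\beta+s}\le C\zeta^2\Lambda$.

The sets $\{(x,l):\partial_lf(x)\ne0\}$ are disjoint for distinct functions, and each function has a partial derivative of size at least $c\zeta h^{\beta-1}$ somewhere. If $2\kappa$ is below this value, the events (4) are disjoint, and (13) applies. The functions are also separated by $c\zeta h^\beta$, and their gradients by $c\zeta h^{\beta-1}$, in the norms of (3). The other two assertions follow in the same way. ■

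**Proof of Theorem 4:** The definition of $\delta_n$ gives
$$n\delta_n^{2\beta}=\max\{\delta_n^{-s},\ \delta_n^{1-s}\log p\}. \tag{14}$$

*Entropy.* Fix $N$ and $f\in\mathcal F$. Grow a tree of indices from the empty index, extending each $\alpha$ with $|\alpha|<s$ by all coordinates in $H(\alpha)$ and all nodes. By Lemma 8, the tree contains the support of $\theta(f)$. It has at most $CN^s$ vertices and is determined by at most $CN^{s-1}$ sets $H(\alpha)$. There are thus at most $\exp\{CN^{s-1}\log(p+1)\}$ possible trees.

We construct nested partitions of $\mathcal F$ whose classes at stage $k$ have supremum-norm diameter at most $C_*2^{-k\beta}$. Stage $0$ is $\mathcal F$ itself. At stage $k$, put $N=2^k$. Split each class according to the tree, and then according to the integers $\lfloor N^\beta\theta_\alpha(f)\rfloor$ for $\alpha$ in the tree.

Two functions in a new class have coefficients within $N^{-\beta}$ of each other. The difference of their coefficient vectors is a sum of two thin vectors with disjoint supports. By (8) and Lemma 9, the functions are within $CN^{-\beta}$, where $C$ does not depend on $C_*$. We may therefore fix $C_*\ge\max(C,2L)$.

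Within an old class, each coefficient varies by at most $2^sC_*2^{-(k-1)\beta}$, so each integer has a bounded number of possible values. Stage $k$ thus adds at most $C(N^s+N^{s-1}\log p)$ to the logarithm of the number of classes. For $s\ge2$, these increments sum geometrically. For $s=1$, Lemma 8 shows that $f$ depends on at most $m$ variables. We then split once according to those variables and replace $p$ by $m$ in all stages. In both cases, for dyadic $N$, there is a $C_*N^{-\beta}$-net $\mathcal N\subseteq\mathcal F$ with
$$\log|\mathcal N|\le C(N^s+N^{s-1}\log p).$$

*Upper bounds.* Take a dyadic $N\asymp1/\delta_n$, and let $\check f$ be the least squares estimator over $\mathcal N$. For $f\in\mathcal N$, the excess loss $W=\{Y-f(X)\}^2-\epsilon^2$ satisfies $EW=\|f-f^*\|_X^2$ and $E|W|^k\le k!C^kEW$ for $k\ge2$. By Bernstein's inequality, with probability at least $1-2e^{-t}$, all the empirical means are within $EW/2+C(\log|\mathcal N|+t)/n$ of their expectations. Comparing $\check f$ with the net point nearest to $f^*$ and integrating over $t$ gives
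$$E\|\check f-f^*\|_X^2\le C\big(N^{-2\beta}+n^{-1}\log|\mathcal N|\big)\le C\delta_n^{2\beta},$$
by (14). Assumption A2 has not been used.

Now let $\beta>1$ and $w=\check f-f^*$. On each cell of an axis-parallel segment, compare $w$ with its Taylor polynomial $q$, which satisfies $\int q'^2\le Ch^{-2}\int q^2$. This gives
$$\Pi_l\{(\partial_lw)^2\}\le C\{h^{-2}\Pi_l(w^2)+h^{2\beta-2}\}.$$
Let $\mathcal Z_l$ be the set of $x$ such that $w$ is non-constant on the segment through $x$ in direction $l$. Its indicator does not depend on $x_l$, and $\partial_lw=0$ outside it. Each $x$ belongs to at most $2m$ of these sets. To see this, apply Theorem 1 to each of $\check f$ and $f^*$ with anchor $x$, at a point that makes all its non-trivial one-variable components non-zero. By (10),
$$\sum_l\|\partial_lw\|_X^2\le C\sum_lE_X\big\{1_{\mathcal Z_l}(h^{-2}w^2+h^{2\beta-2})\big\}\le C\big(h^{-2}\|w\|_X^2+h^{2\beta-2}\big).$$
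The gradient bound follows with $\check g=\nabla\check f$.

*Lower bounds.* Take $N=\lceil100/\delta_n\rceil$. Greedy packing and Hoeffding's inequality give a set $\mathcal C\subseteq\{\pm1\}^N$ of size at least $e^{N/8}$ with pairwise Hamming distance at least $N/4$. Give each cell $j\in\{0,\ldots,N-1\}^{s-1}$ a label $(l_j,\omega_j)\in\{s,\ldots,p\}\times\mathcal C$, and define
$$f(x)=\zeta h^\beta\sum_j\Big\{\prod_{i<s}\varphi_{j_i}(x_i)\Big\}\sum_k\omega_{jk}\varphi_k(x_{l_j}).$$
These functions belong to $\mathcal F$. Different labels in one cell contribute at least $c\zeta^2h^{2\beta+s-1}$ to the squared $L_2$ distance. When the variables $l_j$ differ, this uses $\int\varphi=0$. They also contribute at least $c\zeta^2h^{2\beta+s-3}$ to the squared distance between the gradients, as is seen from coordinate $l_j$.

Let $Q=(p-s+1)|\mathcal C|$ and $D=N^{s-1}$. A Hamming ball of radius $D/4$ contains at most $2^DQ^{D/4}\le Q^{3D/4}$ labelings. Hence there are $J\ge Q^{D/4}$ labelings that differ pairwise in at least $D/4$ cells. By (14),
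$$J\ge16,\qquad\log J\ge cN^{s-1}(N+\log p)\ge cn\delta_n^{2\beta}.$$
The divergences are at most $C\zeta^2n\delta_n^{2\beta}$. The squared separations of the functions and of their gradients are at least $c\zeta^2h^{2\beta}$ and $c\zeta^2h^{2\beta-2}$. Inequality (13) proves both lower bounds. ■

It remains to prove stability. We begin with a quantitative form of Lemma 6.

**Lemma 11** *Let $F$ be continuously differentiable on a box $\Omega\subseteq[0,1]^k$. Suppose that $F$ and its partial derivatives are bounded by $L$, and that the latter are $\nu$-Hölder with constant $L$ for the maximum norm. If $\min_j|\partial_jF|\le\eta$ everywhere, then some pairing satisfies $|F(w)-F(\pi w)|\le C\eta^c$ for all even $w$. Here $C,c>0$ depend only on $(k,\nu,L)$.*

**Proof of Lemma 11:** The case $k=1$ is immediate. For $k\ge2$, we may assume that $\eta$ is small. Let $\omega=C\eta^c\ge\eta$ be the bound in dimension $k-1$, and put
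$$P=(2^{k-2})!,\qquad\xi=\omega^{\nu/(4k)}\ge P\sqrt\omega,\qquad\lambda=\eta+L\xi^\nu .$$
We use the notation of Lemma 6 and first bound $\Delta_\Omega F$. If $t_1-t_0<P\sqrt\omega$, then (5) gives $|\Delta_\Omega F|\le C\sqrt\omega$. Otherwise each $t$ lies in an interval $\mathcal I\subseteq[t_0,t_1]$ of length $P\sqrt\omega$. Subdivide $\Omega'$ into at most $(2/\xi)^{k-1}$ boxes $\Omega''$ with sides at most $\xi$.

If $|u(t,\cdot)|>\lambda$ somewhere on $\Omega''$, then $|u|>\eta$ on $\mathcal I\times\Omega''$. The induction hypothesis then applies to every slice of this set. Among $P+1$ slices spaced $\sqrt\omega$ apart, two have the same pairing $\pi$. Their difference quotient approximates $u(t,\cdot)$ to within $L(P\sqrt\omega)^\nu$, so
$$|u(t,w)-u(t,\pi w)|\le2\sqrt\omega+2L(P\sqrt\omega)^\nu\le C\omega^{\nu/2}.$$
Since $\psi_\lambda$ is 1-Lipschitz, the left side of (6) is at most $C\omega^{\nu/2}$ in absolute value on every $\Omega''$. Summing and using (5), we obtain
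$$|\Delta_\Omega F|\le C\lambda+C\xi^{1-k}\omega^{\nu/2}\le C\eta^{c'}$$
for some $c'>0$.

Let $q=2^{k-1}$. The powers $F,\ldots,F^q$ satisfy the same hypotheses, with $L$ and $\eta$ multiplied by constants. After decreasing $c'$ if necessary, the first $q$ power sums of the even and of the odd vertex values therefore differ by at most $C\eta^{c'}$. By Newton's identities, so do the coefficients of the monic polynomials with these roots. Ostrowski's theorem states that two monic polynomials of degree $q$ with bounded coefficients that differ by at most $\delta$ have roots that can be matched to within $C\delta^{1/q}$ (see Bhatia et al., 1990). This gives the pairing. ■

**Proof of Theorem 5:** Fix $a$ and $x$, and define $G$ by (7). A *block cube* in $\{0,1\}^p$ consists of the points obtained from one point by flipping any of several disjoint blocks of coordinates.

On a block cube of dimension $s+1$, let each block move linearly between its two positions. This turns $f$ into a function on $[0,1]^{s+1}$. It satisfies the hypotheses of Lemma 11, because at each point some block avoids the $s$ largest partial derivatives of $f$. The even and odd values of $G$ on every such cube can thus be paired to within $\omega=C\eta^c$.

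Put $k_0=m+1+2^{m+1}$ and $\lambda=2^{k_0}\omega$. We first prove the following statement.

$(*)$ In a block cube of dimension at most $k_0$, at most $m$ directions contain an edge along which $G$ changes by more than $\lambda$.

Group the values of $G$ on the cube into clusters by joining values that are within $\omega$ of each other. Each cluster has diameter at most $\lambda$. The cluster label is balanced on every face of dimension $s+1$, so its indicators have degree at most $s$. Lemma 7 now gives $(*)$.

Let $V$ be the set of coordinates whose flip changes $G$ by more than $\lambda$ at some point of $\{0,1\}^p$. Suppose that $V$ has $m+1$ distinct elements, and choose a witnessing point for each. Make these coordinates singleton blocks, and group the other coordinates according to their values at the $m+1$ witnesses. The resulting block cube has dimension at most $k_0$ and contains all the witnessing edges, contrary to $(*)$. Hence $|V|\le m$.

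Next, pass from the indicator of $V$ to the all-ones point by flipping the other coordinates one at a time. Cut the path whenever the change in $G$ since the last cut exceeds $\lambda$ in absolute value. Each completed piece changes $G$ by at most $2\lambda$. Consecutive pieces are edges in distinct directions of a block cube, so $(*)$ allows at most $m$ completed pieces. Therefore
$$\Big|f(x)-\sum_{S\subseteq V}f_S(x)\Big|=|f(x)-f(x_V,a_{V^c})|\le(2m+1)\lambda. \tag{15}$$

Now define
$$f^\circ=\sum_{|S|\le s}f_S\,1\{|f_S|>2^s\lambda\}.$$
By uniqueness in (1), these summands are the anchored components of $f^\circ$. If $S\not\subseteq V$, then $|f_S(x)|\le2^{|S|-1}\lambda$. All components of $f^\circ$ that are non-zero at $x$ thus lie within $V$. Since $x$ was arbitrary, $f^\circ$ is thin. If $|S|>s$, the pairings give $|f_S(x)|\le2^{|S|-1}\omega$. The sum in (15) has at most $2^m$ terms, and hence $|f(x)-f^\circ(x)|\le C\lambda$. This is the first assertion.

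Finally, $\|\theta(f^\circ)\|_\infty\le R_0$. The second assertion follows from Lemma 9, Proposition 10 and (8), with $\theta^*=\theta(f^\circ)$. ■
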